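\documentclass[12pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\scal}[2]{\langle{#1},{#2}\rangle}
\newcommand{\menge}[2]{\big\{{#1}\mid{#2}\big\}}
\newcommand{\NN}{\mathbb N}
\newcommand{\BB}{\mathbb B}
\newcommand{\RX}{\left]-\infty,+\infty\right]}
\newcommand{\zo}{\left]0,1\right[}
\newcommand{\To}{\rightrightarrows}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
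\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\sffamily A sum theorem for maximal monotone operators\\
whose domains need not have interior points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Rockafellar's sum theorem is now known to fail in general Banach spaces.
By a theorem of Yao, the sum of two maximal monotone operators $A$ and $B$ is
nevertheless maximal monotone if $\dom A\cap\inte\dom B\neq\varnothing$ and
$A+N_{\overline{\dom B}}$ is of type (FPV).

We extend this theorem to the Attouch--Br\'ezis constraint qualification, using
a relative form of type (FPV), and we show that the sum is again of type (FPV).
In particular, under this qualification, a subdifferential operator or any other
operator of type (D) may be added to an arbitrary maximal monotone operator with
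closed convex domain. An example shows that ordinary type (FPV) is insufficient
when there are no interior points. In the proof, sublevel sets of the
Fitzpatrick function take the place of balls.
\end{abstract}

\section{Introduction}

In what follows, $X$ is a real Banach space, $X^*$ is its dual,
$\scal{\cdot}{\cdot}$ is the duality pairing, and $\BB$ is the open unit ball of
$X$. For $S\subseteq X$, we write $\inte S$, $\overline S$ and $\conv S$ for the
interior, the closure and the convex hull. We write $\ri S$ for the interior of
$S$ relative to its closed affine hull, and we put
$\cone S=\bigcup_{\lambda>0}\lambda S$. The annihilator of a subspace $L$ is
$L^\perp$. The symbols $f^*$ and $\partial f$ denote the Fenchel conjugate and
the subdifferential of a convex function $f$. If $S$ is nonempty, closed and
convex, then $\iota_S$ is its indicator function and $N_S=\partial\iota_S$ is its
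normal cone operator.

An operator $A\colon X\To X^*$ has graph $\gra A$ and domain $\dom A$, and $A|_S$
is the operator with graph $\gra A\cap(S\times X^*)$. A pair $(x,x^*)$ is
\emph{monotonically related} to $A$ if
\[
\scal{x-y}{x^*-y^*}\geq0,\quad\forall(y,y^*)\in\gra A.
\]
The operator $A$ is \emph{monotone} if all pairs in $\gra A$ have this property,
and \emph{maximal monotone} if, in addition, no other pair has it.

Let $A$ be maximal monotone. It is \emph{of type (FPV)} if, whenever $U$ is an
open convex set meeting $\dom A$, every pair in $U\times X^*$ that is
monotonically related to $A|_U$ lies in $\gra A$. It is \emph{of type (D)} if
$\inf_{(y,y^*)\in\gra A}\scal{x^*-y^*}{x^{**}-y}\leq0$ for all
$(x^*,x^{**})\in X^*\times X^{**}$. (This is Simons' condition (NI), which is
equivalent to Gossez's original definition by \cite{MAS10}.) The
\emph{Fitzpatrick function} of $A$ is
\[
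F_A(x,x^*)=\sup_{(y,y^*)\in\gra A}
\big(\scal{x}{y^*}+\scal{y}{x^*}-\scal{y}{y^*}\big),
\]
and we use the two convex sets
\[
D_A=\menge{x\in X}{F_A(x,x^*)<+\infty\text{ for some }x^*\in X^*},
\qquad C_A=\overline{\conv\dom A}.
\]

Now let $A,B\colon X\To X^*$ be maximal monotone. Rockafellar \cite{Rock70}
proved that $A+B$ is maximal monotone if $X$ is reflexive and
\begin{equation}\label{e:R}
\dom A\cap\inte\dom B\neq\varnothing.
\end{equation}
Yang \cite{Yang} recently showed that this is false without reflexivity, and
Bo\c{t} \cite{Bot} simplified the counterexample. Further hypotheses on the
operators are therefore unavoidable. Yao \cite[Theorem~3.4]{Yao11} obtained
maximality from \eqref{e:R} when $A+N_{\overline{\dom B}}$ is of type (FPV) and
$\dom A\cap\overline{\dom B}\subseteq\dom B$. Building on joint work with Borwein
\cite{BY}, Yao later removed the last inclusion \cite[Theorem~3.2]{Yao14}; see
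also Verona and Verona \cite{VV22}. These theorems depend on the interior point
in \eqref{e:R}.

In reflexive spaces, \eqref{e:R} can be relaxed to a constraint qualification of
Attouch--Br\'ezis type; see \cite{SZ}. In general Banach spaces, such a
qualification is known to suffice if both domains are closed and convex or both
graphs are convex (Voisei \cite{Voi08}), if both domains have nonempty relative
interior (Voisei and Z\u{a}linescu \cite{VZ10}; see also \cite{Bor07,MAS12}), or
if both operators are of type (D) \cite{VZ09}. The result of this kind closest to
ours is due to Verona and Verona \cite{VV00}. There, $A$ belongs to a class of
regular operators containing all subdifferentials, while $B$ has closed convex
domain and is \emph{locally inf bounded}, that is, $x\mapsto\dist(0,Bx)$ is
locally bounded on $\dom B$.

Our aim is to free Yao's theorem from \eqref{e:R}. Following Voisei \cite{Voi16},
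we say that a set $S\subseteq X$ \emph{locates} $A$ if
\[
x\in S\text{ and $(x,x^*)$ is monotonically related to }A|_S
\quad\Rightarrow\quad x\in\dom A.
\]
Call a nonempty closed convex set $\Gamma\subseteq X$ \emph{transversal} to $A$
if $\cone(D_A-\Gamma)$ is a closed subspace. Call it \emph{admissible} for
$(A,B)$ if, moreover, $\cone(\Gamma-\gamma)$ contains a translate of $D_B$ for
some $\gamma\in\Gamma$. We say that $A$ is \emph{of type (FPV) relative to $B$}
if every admissible set locates $A$. Operators of type (D) have this property for
every $B$, and operators of type (FPV) have it whenever
$\inte\dom B\neq\varnothing$ (see Fact~\ref{f:D} and Proposition~\ref{p:rel}).
Our hypotheses are the following.
\begin{itemize}
\item[(H1)] $\cone(D_A-D_B)$ is a closed subspace.
\item[(H2)] $A+N_{C_B}$ is maximal monotone of type (FPV), and $A$ is of type
(FPV) relative to $B$.
\item[(H3)] $\dom A\cap C_B\subseteq\dom B$, or $\ri\dom B\neq\varnothing$.
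\end{itemize}
Theorem~\ref{t:main} states that $A+B$ is then maximal monotone of type (FPV).

This contains both theorems of Yao, with a stronger conclusion
(Corollary~\ref{c:Yao}), and the theorems quoted above on closed convex domains
and on relative interiors (Corollary~\ref{c:known}). Its main new content
concerns domains without relative interior. Under (H1), an operator of type (D)
may be added to \emph{any} maximal monotone operator with closed convex domain,
and no boundedness assumption is needed (Corollary~\ref{c:D}). In fact, this
holds for an operator $A$ exactly when it holds for sums of $A$ with normal cone
operators (Corollary~\ref{c:equiv}). Example~\ref{ex:main} shows that
\cite[Theorem~3.4]{Yao11} becomes false if \eqref{e:R} is merely exchanged for
$0\in\inte(\dom A-\dom B)$, so the second half of (H2) cannot be omitted.

Section~\ref{s:aux} lists the known facts that we use and proves three short
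lemmas. Section~\ref{s:main} contains the main theorem, its consequences and the
example.

\section{Auxiliary Results}\label{s:aux}

\begin{fact}[Fitzpatrick]\label{f:Fitz}
\emph{(See \cite[Corollary~3.9]{Fitz88}.)}
Let $A\colon X\To X^*$ be maximal monotone. Then $F_A$ is proper, convex and
norm$\times$weak$^*$ lower semicontinuous. Moreover,
$F_A(x,x^*)\geq\scal{x}{x^*}$, with equality exactly on $\gra A$.
\end{fact}

\begin{fact}[Attouch--Br\'ezis]\label{f:AB}
\emph{(See \cite{AB} or \cite[Theorem~15.1]{Si2}.)}
Let $f,g$ be proper lower semicontinuous convex functions on a Banach space $E$.
If $f+g\geq0$ and $\cone(\dom f-\dom g)$ is a closed subspace, then
$f^*(\xi)+g^*(-\xi)\leq0$ for some $\xi\in E^*$.
\end{fact}

\begin{fact}[Robinson--Ursescu]\label{f:RU}
\emph{(See \cite[Section~1.3]{Zal}.)}
Let $E,Y$ be Banach spaces, and let $R\colon E\To Y$ have closed convex graph.
If its range satisfies $\cone(\ran R)=Y$, then $0\in\inte\ran R$.
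\end{fact}

\begin{fact}[Rockafellar]\label{f:Rock}
\emph{(See \cite[Theorem~1]{Rock69}.)}
Let $B\colon X\To X^*$ be maximal monotone with $\ri\dom B\neq\varnothing$, and
let $L$ be the subspace parallel to the closed affine hull of $\dom B$. Then
$C_B=\overline{\dom B}$ and $\ri C_B=\ri\dom B$. Each point of $\ri\dom B$ has a
neighbourhood on which the norms $\|b^*\|_L$ of the restrictions to $L$ of the
values $b^*$ of $B$ are bounded.
\end{fact}

The cited theorem is the case $L=X$. The general case follows by translating
$\dom B$ into $L$ and passing to $x\mapsto\menge{b^*|_L}{b^*\in Bx}$, which is
maximal monotone on $L$ by the Hahn--Banach theorem.

\begin{fact}[Fitzpatrick--Phelps, Simons, Verona--Verona]\label{f:FPV}
\emph{(See \cite[Theorems~48.4(d), 44.2 and~44.1]{Si2}.)}
Let $A\colon X\To X^*$ be maximal monotone.
\begin{enumerate}
\item The subdifferential of a proper lower semicontinuous convex function is
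maximal monotone of type (FPV).
\item If $A$ is of type (FPV), then $\overline{\dom A}=C_A$.
\item If $A+N_K$ is maximal monotone for each closed convex set $K$ whose
interior meets $\dom A$, then $A$ is of type (FPV).
\end{enumerate}
\end{fact}

\begin{fact}[Voisei--Z\u{a}linescu, Marques Alves--Svaiter]\label{f:D}
\emph{(See \cite[Section~3]{VZ09} together with \cite[Theorem~1.2]{MAS09}.)}
If $A,B\colon X\To X^*$ are maximal monotone of type (D) and \emph{(H1)} holds,
then $A+B$ is maximal monotone. Subdifferentials of proper lower semicontinuous
convex functions are of type (D). In particular, if $A$ is of type (D), then
$A+N_\Gamma$ is maximal monotone for every $\Gamma$ transversal to $A$.
\end{fact}

The next lemma records the two ways in which locating sets will be used.

\begin{lemma}\label{l:loc}
Let $A\colon X\To X^*$ be maximal monotone, let $S$ locate $A$, and let $x\in S$.
\begin{enumerate}
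\item There exists $(y,y^*)\in\gra A|_S$ with $\scal{y-x}{y^*}\leq0$.
\item If $\inf_{(y,y^*)\in\gra A|_S}\scal{y-x}{y^*-x^*}>-\infty$ for some
$x^*\in X^*$, then $x\in C_A$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): If $x\in\dom A$, take $y=x$. Otherwise, $(x,0)$ is not monotonically related
to $A|_S$, which gives the required pair.

(ii): Let $-m$ be a lower bound, and suppose that $x\notin C_A$. By separation,
there is $e^*\in X^*$ with $\scal{y-x}{e^*}\geq m$ for all $y\in C_A$. Then
$(x,x^*-e^*)$ is monotonically related to $A|_S$. Hence $x\in\dom A$, a
contradiction.
\end{proof}

Fact~\ref{f:Fitz} and Lemma~\ref{l:loc}(ii) with $S=X$ give the well-known
relations
\begin{equation}\label{e:DC}
\dom A\subseteq D_A\subseteq\overline{D_A}=C_A.
\end{equation}
Thus $D_A=\dom A$ if $\dom A$ is closed and convex. It also follows that (H1)
holds as soon as $\cone(S_A-S_B)$ is a closed subspace for some sets with
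$\dom A\subseteq S_A\subseteq D_A$ and $\dom B\subseteq S_B\subseteq D_B$.
Furthermore, $B+N_{C_B}$ is a monotone extension of $B$, so
\begin{equation}\label{e:BN}
B+N_{C_B}=B
\end{equation}
for every maximal monotone $B$.

\begin{lemma}\label{l:rad}
Let $A\colon X\To X^*$ be maximal monotone, let $(y,y^*)\in\gra A$,
$(q,q^*)\in X\times X^*$ and $t\in\zo$. If $\scal{y-tq}{y^*}\leq0$, then
\[
(1-t)\scal{y}{y^*}\leq t\big(F_A(q,q^*)+\|y\|\,\|q^*\|\big).
\]
\end{lemma}

\begin{proof}
We have $\scal{y}{y^*}\leq t\scal{q}{y^*}\leq
t\big(F_A(q,q^*)-\scal{y}{q^*}+\scal{y}{y^*}\big)$.
\end{proof}

The following lemma is a form of the duality argument in \cite{SZ,Voi08}.

\begin{lemma}\label{l:dual}
Let $A,B\colon X\To X^*$ be maximal monotone and satisfy \emph{(H1)}. If
$(0,0)\notin\gra(A+B)$, then there exist $w\in X$ and $u^*,v^*\in X^*$ with
$F_A(w,u^*)+F_B(w,v^*)<0$.
\end{lemma}

\begin{proof}
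On $X\times X^*\times X^*$, define $f(w,u^*,v^*)=F_A(w,u^*)$ and
$g(w,u^*,v^*)=F_B(w,v^*)$. Then $\dom f-\dom g=(D_A-D_B)\times X^*\times X^*$.
Suppose that $f+g\geq0$, and take $\xi$ from Fact~\ref{f:AB}. Both $f^*(\xi)$ and
$g^*(-\xi)$ are finite. Since $f$ is independent of $v^*$ and $g$ is independent
of $u^*$, this forces $\xi=(y^*,0,0)$ with $y^*\in X^*$. By Fact~\ref{f:Fitz},
\[
f^*(\xi)\geq\sup_{(a,a^*)\in\gra A}\big(\scal{a}{y^*}-\scal{a}{a^*}\big)
=F_A(0,y^*)\geq0,
\]
and likewise $g^*(-\xi)\geq F_B(0,-y^*)\geq0$. Hence $F_A(0,y^*)=F_B(0,-y^*)=0$.
Thus $y^*\in A0$ and $-y^*\in B0$, contrary to the assumption.
\end{proof}

\section{Main Result}\label{s:main}

In this section, $A,B\colon X\To X^*$ are maximal monotone, $C=C_B$, and
``admissible'' refers to the pair $(A,B)$. Conditions (H1)--(H3) are preserved if
$\gra A$ is translated by $(z,z^*)$ and $\gra B$ by $(z,0)$. We begin by
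constructing the sets that will replace balls.

\begin{lemma}\label{l:Q}
Assume \emph{(H1)} and set $Y=\cone(D_A-D_B)$. Let $w\in D_A$, $v^*\in X^*$ and
$\beta\in\mathbb R$ satisfy $F_B(w,v^*)<\beta$. Let $r>0$, and set
\begin{equation}\label{e:Q}
Q=\menge{q\in w+r\overline\BB}{F_B(q,q^*)\leq\beta
\text{ for some $q^*$ with }\|q^*-v^*\|\leq1}.
\end{equation}
\begin{enumerate}
\item $Q$ is bounded, closed and convex, $w\in Q\subseteq D_B$, and
$C_A\cup C\subseteq w+Y$.
\item Let $x\in w+Y$. For all $t\in\zo$ sufficiently close to $1$, every closed
convex set $\Gamma$ with
\[
(1-t)x+tQ\subseteq\Gamma\subseteq w+Y
\]
is admissible. If $x\in C_A$, this is true for all $t\in\zo$.
\item Let $M$ be the closed affine hull of $\dom B$. A closed convex subset of
$M$ is admissible if its interior relative to $M$ meets $C_A$.
\end{enumerate}
\end{lemma}

Such data $w,v^*,\beta$ always exist, because (H1) gives $0\in D_A-D_B$.

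\begin{proof}
(i): The set $Q$ is closed and convex by Fact~\ref{f:Fitz} and the
Banach--Alaoglu theorem. Since $w\in D_A\cap D_B$, both $D_A-w$ and $w-D_B$ lie
in $Y$. Now use \eqref{e:DC}.

(ii): Let $a\in D_A$ and $b\in D_B$. Since $F_B$ is convex and
$F_B(w,v^*)<\beta$, we have $w+s(b-w)\in Q$ for all small $s>0$. Also
$w+s(a-w)\in D_A$, so $s(a-b)\in D_A-Q$. Therefore
\begin{equation}\label{e:abs}
D_B-w\subseteq\cone(Q-w)\quad\text{and}\quad\cone(D_A-Q)=Y.
\end{equation}
The set $D_A-Q$ is the image of the closed convex set $\epi F_A\times Q$ under
the continuous linear map $(a,a^*,\lambda,q)\mapsto a-q$. By Fact~\ref{f:RU},
there is $\delta>0$ such that $\delta\BB\cap Y\subseteq D_A-Q$.

Put $Q_t=(1-t)x+tQ$. If $t\geq\frac12$, then
$Q_t\supseteq(1-t)x+(t-\frac12)w+\frac12Q$. As
$D_A\supseteq\frac12w+\frac12D_A$, we obtain
\[
D_A-Q_t\supseteq(1-t)(w-x)+\tfrac12(\delta\BB\cap Y).
\]
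For $t$ close to $1$, the right side is a neighbourhood of $0$ in $Y$. If
$x\in C_A$ and $t\in\zo$ is arbitrary, choose $x'\in D_A$ with
$\|x'-x\|<t\delta$. Then $D_A\supseteq(1-t)x'+tD_A$, so
\[
D_A-Q_t\supseteq(1-t)(x'-x)+t(\delta\BB\cap Y),
\]
which is again a neighbourhood of $0$ in $Y$. In both cases,
$\cone(D_A-\Gamma)=Y$. Finally, for $\gamma=(1-t)x+tw$, \eqref{e:abs} gives
$\cone(\Gamma-\gamma)\supseteq\cone(Q-w)\supseteq D_B-w$.

(iii): Let $x\in C_A$ be interior to the given set relative to $M$. Since $Q$ is
bounded and $Q\subseteq M\subseteq w+Y$, part (ii) applies with a small $t$.
\end{proof}

The next lemma reduces the second alternative of (H3) to a local form of the
first. The idea of approaching a boundary point through interior points at which
$A$ is controlled comes from \cite{BY} and \cite[Proposition~3.1]{Yao14}.

\begin{lemma}\label{l:ri}
Assume that \emph{(H1)} holds, that $A$ is of type (FPV) relative to $B$, and
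that $\ri\dom B\neq\varnothing$. Let $U$ be an open convex set meeting
$D_A\cap D_B$.
\begin{enumerate}
\item $U\cap\dom A\cap\ri\dom B\neq\varnothing$.
\item Suppose that $0\in U$ and that $\scal{y}{y^*}\geq-m$ on $\gra(A+B)|_U$,
where $m\geq0$. Then there is an open convex set $V\subseteq U$ meeting
$\dom(A+B)$ such that $tV\subseteq V$ for all $t\in\zo$ and
\[
(\dom A\cap C\cap V)\setminus\{0\}\subseteq\dom B.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Recall from Fact~\ref{f:Rock} that $\ri\dom B=\ri C$.

(i): Form $Q$ as in \eqref{e:Q}, with $w\in U\cap D_A\cap D_B$ and
$w+2r\BB\subseteq U$. Let $x\in\ri C$. For $t<1$ close to $1$, the set
$(1-t)x+tQ$ lies in $U\cap\ri C$, and it is admissible by Lemma~\ref{l:Q}(ii).
By Lemma~\ref{l:loc}(i), it meets $\dom A$.

(ii): By (i), we may fix $(p,p^*)\in\gra A$ with $p\in U\cap\ri C$. Let $L$ be as
in Fact~\ref{f:Rock}. By \eqref{e:BN}, the values of $B$ are invariant under
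addition of $L^\perp$. The assumed lower bound at $y=p$ thus forces $p\in L$.
Hence $L$ is the closed affine hull of $\dom B$. Choose $\rho,R>0$ such that
\[
p+2\rho\BB\subseteq U,\qquad(p+2\rho\BB)\cap L\subseteq\ri C,
\]
and $\|b^*\|_L\leq R$ for all values $b^*$ of $B$ on $p+2\rho\BB$. Set
\[
V=\bigcup_{0<t<\tau}t(p+\rho\BB),
\]
where $\tau\in\zo$ is so close to $1$ that $p\in V$. Then $V$ is a bounded open
convex subset of $U$, and $tV\subseteq V$ for $t\in\zo$.

\emph{Step 1: an estimate on $V$.}
Let $(y,b^*)\in\gra B|_V$. Write $y=tq$ with $0<t<\tau$ and
$q\in(p+\rho\BB)\cap L$. For $h\in\rho\BB\cap L$, the monotonicity of $B$ at $y$
and $q+h$ gives
\[
\scal{(1-t)q+h}{b^*}\leq R_1:=R(\|p\|+2\rho).
\]
Taking the supremum over $h$ and multiplying by $t/(1-t)$, we get
\[
\scal{y}{b^*}\leq\frac{\tau R_1}{1-\tau}-t\rho\|b^*\|_L.
\]
Note that $\|y\|\leq t(\|p\|+\rho)$. With $\kappa=\rho/(\|p\|+\rho)$ and
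$m'=m+\tau R_1/(1-\tau)$, the lower bound for $A+B$ now yields
\begin{equation}\label{e:est}
\scal{y}{y^*}\geq\kappa\|y\|\,\|b^*\|_L-m',\quad
\forall y\in V,\ y^*\in Ay,\ b^*\in By.
\end{equation}

\emph{Step 2: points of $C_A$ near a given point.}
Let $(a,a^*)\in\gra A$ with $a\in C\cap V$ and $a\neq0$. The set $O=V\cap\ri C$
is convex and open in $L$, and $p\in O\subseteq\dom B$. Choose $c\in\zo$ with
$c\max\{\|a\|,\|p\|\}<\rho$. For $s\in\zo$, put
\[
w_s=(1-s)a+sp,\qquad x_s=(1-cs)w_s=(1-s)a+s(p-cw_s).
\]
Since $p-cw_s\in\ri C$ and $\|x_s-a\|\leq s(\|p-a\|+\rho)$, we have $x_s\in O$
for all small $s$. We consider only such $s$. For $(y,y^*)\in\gra A$,
monotonicity gives
\begin{align}
\scal{y-x_s}{y^*}
&=cs\scal{y}{y^*}+(1-cs)\big((1-s)\scal{y-a}{y^*}+s\scal{y-p}{y^*}\big)\notag\\
&\geq cs\scal{y}{y^*}-\|y-a\|\,\|a^*\|-s\|y-p\|\,\|p^*\|.\label{e:xs}
\end{align}
By \eqref{e:est}, the right side is bounded below on $\gra A|_O$. For small
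$\varepsilon>0$, the closed convex set
$[p,x_s]+\varepsilon(\overline\BB\cap L)$ lies in $O$. It is admissible by
Lemma~\ref{l:Q}(iii), because $p\in\dom A$. Hence $x_s\in C_A$ by
Lemma~\ref{l:loc}(ii).

\emph{Step 3: $a\in\dom B$.}
Take a closed ball of $L$ with centre $x_s$ and positive radius at most $s$ that
lies in $O$. By Step~2 and Lemma~\ref{l:Q}(iii), it is admissible.
Lemma~\ref{l:loc}(i) provides $(y_s,y_s^*)\in\gra A|_O$ with
$\|y_s-x_s\|\leq s$ and $\scal{y_s-x_s}{y_s^*}\leq0$. Since $\|y_s-a\|/s$ is
bounded, \eqref{e:xs} shows that $\scal{y_s}{y_s^*}$ is bounded above.

Pick $b_s^*\in By_s$. As $y_s\to a\neq0$, \eqref{e:est} shows that
$\|b_s^*\|_L$ stays bounded as $s\downarrow0$. After adding an element of
$L^\perp$, we may assume by the Hahn--Banach theorem that
$\|b_s^*\|=\|b_s^*\|_L$. Let $b^*$ be a weak$^*$ cluster point of $(b_s^*)$ as
$s\downarrow0$. Since $y_s\to a$ in norm and $(b_s^*)$ is bounded, $(a,b^*)$ is
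monotonically related to $B$. Thus $a\in\dom B$.
\end{proof}

The following proposition takes the place of \cite[Proposition~3.1]{Yao11}.

\begin{proposition}\label{p:key}
Assume \emph{(H1)--(H3)}. Then $\dom(A+B)\neq\varnothing$. Let $U$ be an open
convex set meeting $\dom(A+B)$, and let $(z,z^*)\in U\times X^*$ satisfy
\[
\inf_{(y,y^*)\in\gra(A+B)|_U}\scal{y-z}{y^*-z^*}>-\infty.
\]
Then $z\in\overline{\dom A\cap C}$.
\end{proposition}

\begin{proof}
Under the first alternative of (H3), $\dom(A+B)=\dom(A+N_C)$, which is nonempty
by (H2). Under the second, use Lemma~\ref{l:ri}(i) with the open set $X$.

By translation, we may take $(z,z^*)=(0,0)$. So there is $m\geq0$ with
\begin{equation}\label{e:low}
\scal{y}{a^*+b^*}\geq-m,\quad\forall y\in U,\ a^*\in Ay,\ b^*\in By.
\end{equation}
We may also assume that $0\notin\dom A\cap C$. There is then an open convex set
$V\subseteq U$ meeting $\dom(A+B)$ such that
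\begin{equation}\label{e:V}
tV\subseteq V\quad(t\in\zo)\qquad\text{and}\qquad
\dom A\cap C\cap V\subseteq\dom B.
\end{equation}
Indeed, take $V=U$ under the first alternative of (H3), and use
Lemma~\ref{l:ri}(ii) under the second.

\emph{Step 1: enlarging $C$.}
We do not yet know that $0\in C$, so we work with the set
\[
Z=\menge{x\in X}{\scal{x-a}{n^*}\leq0
\text{ for all }a\in\dom A\cap C\cap V,\ n^*\in N_C(a)}
\]
(compare the hulls in \cite{Voi19}). It is closed and convex, and it contains
$C$. Let $a$ and $n^*$ be as in its definition. By \eqref{e:V} there is
$b^*\in Ba$, and $b^*+\lambda n^*\in Ba$ for all $\lambda>0$ by \eqref{e:BN}.
Letting $\lambda\to\infty$ in \eqref{e:low}, we get $\scal{a}{n^*}\geq0$. Hence
$0\in Z$.

Next, let $(y,y^*)\in\gra A$ with $y\in Z\cap V$. By the monotonicity of $A$ and
the definition of $Z$, this pair is monotonically related to $(A+N_C)|_V$. Since
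$A+N_C$ is of type (FPV), it follows that $y\in C$. In view of \eqref{e:V},
\begin{equation}\label{e:Z}
\dom A\cap Z\cap V\subseteq\dom B.
\end{equation}

\emph{Step 2: $0\in C_A$.}
Fix $w\in V\cap\dom A\cap\dom B$, $v^*\in Bw$ and $\beta>F_B(w,v^*)$. Let $Y$ and
$Q$ be as in Lemma~\ref{l:Q}, with $r$ so small that $Q\subseteq V$. Since
$C\subseteq w+Y$, we have $Y^\perp\subseteq N_C(w)$. As $0\in Z$, this gives
$w\in Y$, so $w+Y=Y$. For $t\in\zo$ we have $tQ\subseteq Z\cap V$, and
\eqref{e:Z} yields
\begin{equation}\label{e:tQ}
\dom A\cap tQ\subseteq\dom B\cap U,\quad\forall t\in\zo.
\end{equation}

For $t_0\in\zo$, the set $\Gamma=\bigcup_{0\leq t\leq t_0}tQ$ is bounded, closed
and convex, because $Q$ is. By Lemma~\ref{l:Q}(ii) with $x=0$, we can fix $t_0$
so that $\Gamma$ is admissible. Let $(y,a^*)\in\gra A|_\Gamma$ with $y\neq0$.
Write $y=tq$ with $0<t\leq t_0$ and $q\in Q$, and take $q^*$ as in \eqref{e:Q}.
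By \eqref{e:tQ}, there is $b^*\in By$. Lemma~\ref{l:rad}, applied to $B$, gives
\[
\scal{y}{b^*}\leq\frac{t_0}{1-t_0}\big(|\beta|+\|y\|(\|v^*\|+1)\big).
\]
Together with \eqref{e:low}, this shows that $\scal{y}{a^*}$ is bounded below on
$\gra A|_\Gamma$. Since $0\in\Gamma$ and $\Gamma$ locates $A$,
Lemma~\ref{l:loc}(ii) gives $0\in C_A$.

\emph{Step 3: conclusion.}
By Step~2 and Lemma~\ref{l:Q}(ii), $tQ$ is admissible for every $t\in\zo$. By
Lemma~\ref{l:loc}(i) and \eqref{e:tQ}, it contains a point of
$\dom A\cap\dom B$. These points tend to $0$ as $t\downarrow0$.
\end{proof}

We can now prove the sum theorem.

\begin{theorem}[Main Result]\label{t:main}
Let $A,B\colon X\To X^*$ be maximal monotone, let $C=\overline{\conv\dom B}$,
and let $\cone(D_A-D_B)$ be a closed subspace. Suppose that $A+N_C$ is maximal
monotone of type (FPV) and that $A$ is of type (FPV) relative to $B$. If
\[
\dom A\cap C\subseteq\dom B\qquad\text{or}\qquad\ri\dom B\neq\varnothing,
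\]
then $A+B$ is maximal monotone of type (FPV).
\end{theorem}

\begin{proof}
Let $U$ be an open convex set meeting $\dom(A+B)$, and let
$(z,z^*)\in U\times X^*$ be monotonically related to $(A+B)|_U$. We show that
$(z,z^*)\in\gra(A+B)$. This proves both assertions, since
Proposition~\ref{p:key} allows the choice $U=X$.

By translation, we may take $(z,z^*)=(0,0)$. Proposition~\ref{p:key} gives
\begin{equation}\label{e:zero}
0\in C_A\cap C.
\end{equation}
Suppose that $(0,0)\notin\gra(A+B)$. Lemma~\ref{l:dual} provides $w,u^*,v^*$ with
\begin{equation}\label{e:neg}
F_A(w,u^*)+F_B(w,v^*)<0.
\end{equation}
In particular, $w\in D_A\cap D_B$. If $\ri\dom B\neq\varnothing$, we may assume
that $w\in\ri C$. To see this, take $p\in\dom A\cap\ri\dom B$ from
Lemma~\ref{l:ri}(i), and move $(w,u^*,v^*)$ slightly towards a point of
$\{p\}\times Ap\times Bp$. By convexity, \eqref{e:neg} persists.

Set $\alpha=F_A(w,u^*)$, and choose $\beta>F_B(w,v^*)$ with $\alpha+\beta<0$.
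Define $Q$ by \eqref{e:Q}. If $\ri\dom B\neq\varnothing$, we take $r$ so small
that $Q\subseteq\ri C$; otherwise we take $r=1$. By \eqref{e:zero}, for
$t\in\zo$ we have $tQ\subseteq\ri C\subseteq\dom B$ in the former case and
$tQ\subseteq C$ in the latter. In either case,
\begin{equation}\label{e:common}
\dom A\cap tQ\subseteq\dom B,\quad\forall t\in\zo.
\end{equation}

Let $t\in\zo$ be so small that $tQ\subseteq U$. By \eqref{e:zero} and
Lemma~\ref{l:Q}(ii), $tQ$ is admissible. Applying Lemma~\ref{l:loc}(i) at the
point $tw$, we find $q\in Q$ and $(y,a^*)\in\gra A$ such that
\[
y=tq\quad\text{and}\quad\scal{y-tw}{a^*}\leq0.
\]
By \eqref{e:common}, there is $b^*\in By$. Take $q^*$ as in \eqref{e:Q}, and note
that $\|y\|\leq t(\|w\|+r)$. Apply Lemma~\ref{l:rad} to $A$ with the pair
$(w,u^*)$, and to $B$ with the pair $(q,q^*)$. Adding the results, we obtain
\[
0\leq\frac{1-t}{t}\scal{y}{a^*+b^*}
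\leq\alpha+\beta+t(\|w\|+r)\big(\|u^*\|+\|v^*\|+1\big).
\]
The right side is negative for small $t$. This contradiction completes the proof.
\end{proof}

To apply Theorem~\ref{t:main}, we need ways of verifying (H2). For part (i)
below, compare \cite[Proposition~3.1]{BY} and \cite{Voi16}.

\begin{proposition}\label{p:rel}
Let $A,B\colon X\To X^*$ be maximal monotone.
\begin{enumerate}
\item If $A$ is of type (FPV) and $\inte\dom B\neq\varnothing$, then $A$ is of
type (FPV) relative to $B$.
\item Suppose that $A+N_\Gamma$ is maximal monotone for every $\Gamma$
transversal to $A$. Then all these sums are of type (FPV), and $A$ is of type
(FPV) relative to $B$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i): By Fact~\ref{f:FPV}(ii), every open convex set meeting $C_A$ meets $\dom A$,
and so it locates $A$. Let $\Gamma$ be admissible. For some $\gamma\in\Gamma$,
the set $\cone(\Gamma-\gamma)=\bigcup_{n\geq1}n(\Gamma-\gamma)$ has nonempty
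interior. Hence $\inte\Gamma\neq\varnothing$ by Baire's theorem, and the subspace
$\cone(D_A-\Gamma)$ equals $X$. By separation, $\inte\Gamma$ meets $D_A$. We may
therefore fix $(p,p^*)\in\gra A$ with $p\in\inte\Gamma$.

After a translation, it remains to prove that $0\in\dom A$ if $0\in\Gamma$ and
$(0,0)$ is monotonically related to $A|_\Gamma$. For $t\in\zo$ and
$(y,y^*)\in\gra A|_\Gamma$,
\begin{align*}
\scal{y-tp}{y^*-tp^*}
&=(1-t)\scal{y}{y^*}+t\scal{y-p}{y^*-p^*}-t(1-t)\scal{p}{p^*}\\
&\geq-t(1-t)\scal{p}{p^*}.
\end{align*}
Lemma~\ref{l:loc}(ii) with $S=\inte\Gamma$ gives $tp\in C_A$. Thus $0\in C_A$.

Suppose that $0\notin\dom A$. Lemma~\ref{l:dual}, applied to $A$ and $N_\Gamma$,
gives $w,u^*,v^*$ with $F_A(w,u^*)+F_{N_\Gamma}(w,v^*)<0$. Here $w\in\Gamma$ by
\eqref{e:DC}, and $F_{N_\Gamma}\geq0$ because $(0,0)\in\gra N_\Gamma$. So
$F_A(w,u^*)<0$. Moving $(w,u^*)$ slightly towards $(p,p^*)$, we may assume that
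$w\in\inte\Gamma$. For $t\in\zo$, the open convex set
$(tw+t\BB)\cap\inte\Gamma$ contains the point $tw\in C_A$, so it locates $A$. By
Lemmas~\ref{l:loc}(i) and~\ref{l:rad}, there is $(y,y^*)\in\gra A|_\Gamma$ with
\[
0\leq(1-t)\scal{y}{y^*}\leq t\big(F_A(w,u^*)+t(\|w\|+1)\|u^*\|\big).
\]
This is impossible for small $t$.

(ii): Let $\Gamma$ be transversal to $A$. A pair in $\Gamma\times X^*$ that is
monotonically related to $A|_\Gamma$ is also monotonically related to
$A+N_\Gamma$. Hence $\Gamma$ locates $A$.

Now let $K$ be closed and convex, and let $p\in\dom A\cap\Gamma\cap\inte K$. For
$a\in D_A$, $\gamma\in\Gamma$ and small $s>0$, we have $p+s(a-p)\in D_A$ and
$p+s(\gamma-p)\in\Gamma\cap K$. Consequently,
\begin{equation}\label{e:cut}
\cone\big(D_A-(\Gamma\cap K)\big)=\cone(D_A-\Gamma).
\end{equation}
So $\Gamma\cap K$ is transversal to $A$. By the subdifferential sum rule
\cite[Theorem~18.1]{Si2}, $(A+N_\Gamma)+N_K=A+N_{\Gamma\cap K}$, which is maximal
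monotone. Now apply Fact~\ref{f:FPV}(iii).
\end{proof}

We first recover Yao's theorems, with the added conclusion that the sum is of
type (FPV).

\begin{corollary}\label{c:Yao}
\emph{(For maximality, see \cite[Theorem~3.4]{Yao11} and
\cite[Theorem~3.2]{Yao14}.)}
Let $A,B\colon X\To X^*$ be maximal monotone. If \eqref{e:R} holds and
$A+N_{\overline{\dom B}}$ is maximal monotone of type (FPV), then so is $A+B$.
\end{corollary}

\begin{proof}
Here $C=\overline{\dom B}$. Set $A'=A+N_C$. Then $A'+N_C=A'$, and $A'+B=A+B$ by
\eqref{e:BN}. Since $\dom A'$ meets $\inte\dom B$, the pair $(A',B)$ satisfies
(H1) and (H3). It satisfies (H2) by Proposition~\ref{p:rel}(i).
\end{proof}

\begin{corollary}\label{c:equiv}
For a maximal monotone operator $A\colon X\To X^*$, the following are equivalent.
\begin{enumerate}
\item $A+N_\Gamma$ is maximal monotone for every $\Gamma$ transversal to $A$.
\item $A+B$ is maximal monotone for every maximal monotone $B$ whose domain is
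closed, convex and transversal to $A$.
\item $A+B$ is maximal monotone of type (FPV) for every maximal monotone $B$ such
that \emph{(H1)} and \emph{(H3)} hold.
\end{enumerate}
\end{corollary}

\begin{proof}
The implications (iii)$\Rightarrow$(ii)$\Rightarrow$(i) follow from \eqref{e:DC}.
Assume (i), and let $B$ be as in (iii). By (H1) and \eqref{e:DC},
$\cone(D_A-C)=\cone(D_A-D_B)$, so $C$ is transversal to $A$. Thus
Proposition~\ref{p:rel}(ii) gives (H2), and Theorem~\ref{t:main} applies.
\end{proof}

\begin{corollary}\label{c:D}
Let $A\colon X\To X^*$ be maximal monotone of type (D), let $B\colon X\To X^*$ be
maximal monotone, and assume \emph{(H1)}. If $\dom B$ is closed and convex, or
more generally if \emph{(H3)} holds, then $A+B$ is maximal monotone of type
(FPV).
\end{corollary}

\begin{proof}
By Fact~\ref{f:D}, $A$ satisfies Corollary~\ref{c:equiv}(i).
\end{proof}

The next result removes the interior point from \cite[Corollary~3.5]{Yao11}. For
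subdifferentials, it also removes local inf boundedness from the theorem in
\cite{VV00}.

\begin{corollary}\label{c:sub}
Let $f\colon X\to\RX$ be proper, lower semicontinuous and convex, and let
$B\colon X\To X^*$ be maximal monotone. If $\cone(\dom f-\conv\dom B)$ is a
closed subspace and $\dom\partial f\cap C_B\subseteq\dom B$, then $\partial f+B$
is maximal monotone of type (FPV).
\end{corollary}

\begin{proof}
Since $F_{\partial f}(x,x^*)\leq f(x)+f^*(x^*)$, we have
$\dom\partial f\subseteq\dom f\subseteq D_{\partial f}$. So (H1) holds by the
observation after \eqref{e:DC}, and Corollary~\ref{c:D} applies.
\end{proof}

\begin{corollary}\label{c:known}
\emph{(For maximality when both domains are of the same kind, see
\cite{Voi08,VZ10}.)}
Let $A\colon X\To X^*$ be maximal monotone. If $\dom A$ is closed and convex, or
if $\ri\dom A\neq\varnothing$, then $A$ has the properties in
Corollary~\ref{c:equiv}. In particular, if the domain of a maximal monotone
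operator $B$ is also of one of these two kinds and \emph{(H1)} holds, then $A+B$
is maximal monotone of type (FPV).
\end{corollary}

\begin{proof}
For $\Gamma$ transversal to $A$, apply Corollary~\ref{c:D} to the pair
$(N_\Gamma,A)$. This gives Corollary~\ref{c:equiv}(i).
\end{proof}

The two alternatives of (H3) can also be combined in one sum.

\begin{corollary}\label{c:three}
Let $A,B_1,B_2\colon X\To X^*$ be maximal monotone, with $A$ of type (D).
Suppose that $\dom B_1$ is closed, convex and transversal to $A$, and that
$\dom A\cap\dom B_1\cap\inte\dom B_2\neq\varnothing$. Then $A+B_1+B_2$ is maximal
monotone of type (FPV).
\end{corollary}

\begin{proof}
Put $K=\overline{\dom B_2}$. By Corollary~\ref{c:D}, both $A+B_1$ and $N_K+B_1$
are maximal monotone. The latter has domain $\dom B_1\cap K$, which is
transversal to $A$ by \eqref{e:cut}. By Corollary~\ref{c:D} again, $(A+B_1)+N_K$
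is maximal monotone of type (FPV). Now apply Corollary~\ref{c:Yao} to $A+B_1$ and
$B_2$.
\end{proof}

We finally show that the relative condition in (H2) cannot be dropped. The
triangular operator below, and the use of a sequence of row sums that is not
summable, are taken from Yang's construction \cite{Yang}; see also \cite{Bot}.
In contrast to the operator in \cite{Bot}, ours is of type (FPV).

\begin{example}\label{ex:main}
Let $\NN=\{1,2,\dots\}$, $W=c_0(\NN\times\NN)$ and $X=\ell^2\times W$. There are
maximal monotone operators $A,B\colon X\To X^*$ with the following properties.
\begin{enumerate}
\item $B$ is a subdifferential with closed convex domain $C$, and
$\dom A\subseteq C$.
\item $A+N_C=A$ is of type (FPV).
\item $0\in\inte(\dom A-\dom B)$.
\item $A+B$ is not maximal monotone.
\end{enumerate}
\end{example}

\begin{proof}
\emph{Step 1: the operator $B$.}
Let $\theta_k=k/(k+1)$, and set
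\begin{gather*}
K=\menge{x\in\ell^2}{2^kx_k\leq1\ \forall k},\qquad
K_0=\menge{x\in\ell^2}{2^kx_k\leq\theta_k\ \forall k},\\
f(x)=2\sup_{k\in\NN}\max\{2^kx_k-\theta_k,0\}+\iota_K(x).
\end{gather*}
The function $f$ is proper, lower semicontinuous and convex. For $x\in K$, the
$k$th term of the supremum lies in $[0,1/(k+1)]$, so the supremum is attained.
Hence $\dom\partial f=K$. If $x\in K\setminus K_0$, then $f(x)>0$. Since
$\theta_k\geq\frac12$, we then have $f((1-s)x)\leq f(x)-s$ for
$0<s<\min\{1,f(x)\}$. Therefore
\begin{equation}\label{e:slope}
\scal{x}{x^*}\geq1,\quad\forall x\in K\setminus K_0,\ x^*\in\partial f(x).
\end{equation}
Define $B(x,v)=\partial f(x)\times\{0\}$. This is a subdifferential with domain
$C=K\times W$.

We shall also use that
\begin{equation}\label{e:dense}
\menge{(x,n)\in\gra N_K}{x\notin K_0}\text{ is dense in }\gra N_K.
\end{equation}
Indeed, for $x\in K$, the cone $N_K(x)$ consists of the nonnegative $n\in\ell^2$
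that vanish wherever $x_k<2^{-k}$. Replacing the single coordinate $x_k$ by
$2^{-k}$ gives a point of $K\setminus K_0$ at which $n$ is still normal. These
points converge to $x$ as $k\to\infty$.

\emph{Step 2: the operator $A$.}
Define $\varphi\colon\ell^2\to\ell^2$ by
\[
\varphi(x)_j=\frac1{2j}\max\Big\{\frac1{\ln(j+2)}-\dist(x,K_0),\,0\Big\}.
\]
Then $\varphi$ is nonexpansive and $\|\varphi(x)\|\leq1$. Moreover, $\varphi(x)$
has finite support if $x\notin K_0$, and $\varphi(x)\notin\ell^1$ if $x\in K_0$.
On $W^*=\ell^1(\NN\times\NN)$, define bounded linear maps $G\colon W^*\to W$ and
$E\colon W^*\to\ell^1$ by
\[
(Ga)_{j,k}=a_{j,k}+2\sum_{l>k}a_{j,l},\qquad(Ea)_j=\sum_ka_{j,k}.
\]
The map $E$ is onto, and expanding the products gives
\begin{equation}\label{e:GE}
\scal{Ga}{b}+\scal{Gb}{a}=2\scal{Ea}{Eb}_{\ell^2},\quad\forall a,b\in W^*.
\end{equation}
An element of $W$ that annihilates $\ker E$ has constant rows, and hence is zero.
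It follows that $G(\ker E)$ is dense in $W$. Indeed, if $b\in W^*$ annihilates
$G(\ker E)$, then $Gb$ annihilates $\ker E$ by \eqref{e:GE}, so $Gb=0$. Thus
$b_{j,k}+b_{j,k+1}=(Gb)_{j,k}-(Gb)_{j,k+1}=0$, and summability forces $b=0$.

Now set
\[
\gra A=\menge{\big((x,-Ga),(x+n,a)\big)}
{(x,n)\in\gra N_K,\ a\in W^*,\ Ea=\varphi(x)}.
\]
The points $x$ that occur here are exactly those of $K\setminus K_0$, which gives
(i). For each such $x$, the corresponding points $-Ga$ are dense in $W$. By
\eqref{e:GE}, the monotonicity product of two elements of $\gra A$ equals
\[
\|x-x'\|^2+\scal{x-x'}{n-n'}-\|\varphi(x)-\varphi(x')\|^2\geq0.
\]
So $A$ is monotone.

\emph{Step 3: proof of (ii).}
Let $U$ be an open convex set meeting $\dom A$. Let $\big((z,y),(z^*,b)\big)$ be
monotonically related to $A|_U$, with $(z,y)\in U$. This means that
\begin{equation}\label{e:rel}
\scal{x-z}{x+n-z^*}+\scal{-Ga-y}{a-b}\geq0\quad\text{on }\gra A|_U.
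\end{equation}
Fix one element of $\gra A|_U$. If $h\in\ker E$ and $\|Gh\|$ is small, we may
replace $a$ by $a+h$. By \eqref{e:GE}, this adds $\scal{Gh}{b}-\scal{y}{h}$ to
the left side of \eqref{e:rel}. Hence $\scal{y}{h}$ is bounded above for these
$h$, and so $|\scal{y}{h}|$ is at most a constant times $\|Gh\|$ on $\ker E$. The
Hahn--Banach theorem provides $d\in W^*$ with
\[
\scal{y}{h}=\scal{Gh}{d}=-\scal{Gd}{h},\quad\forall h\in\ker E.
\]
Thus $y=-Gd$. Writing $v=-Ga$ and using \eqref{e:GE}, we can restate
\eqref{e:rel} as
\begin{equation}\label{e:rel2}
\|\varphi(x)-Ed\|_{\ell^2}^2\leq\scal{x-z}{x+n-z^*}+\scal{v-y}{d-b}.
\end{equation}
By the density of the points $-Ga$, by \eqref{e:dense} and by continuity,
\eqref{e:rel2} holds for all $(x,v)\in U$ and $n\in N_K(x)$.

Consequently, $\big((z,y),(z^*,b-d)\big)$ is monotonically related to
$(\partial g)|_U$, where $g(x,v)=\frac12\|x\|^2+\iota_K(x)$. By
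Fact~\ref{f:FPV}(i), $z^*-z\in N_K(z)$ and $b=d$. Taking $(x,v)=(z,y)$ in
\eqref{e:rel2}, we get $Ed=\varphi(z)$. Hence
$\big((z,y),(z^*,b)\big)\in\gra A$. As $U=X$ is allowed, $A$ is maximal monotone
of type (FPV). Since $\dom A\subseteq C$, maximality gives $A+N_C=A$.

\emph{Step 4: proof of (iii) and (iv).}
Let $h\in\ell^2$ with $\|h\|<\frac14$, and put $x_k=2^{-k}+\min\{h_k,0\}$. Then
$x$ and $x-h$ lie in $K$, and $x\notin K_0$ because $2x_1>\theta_1$. Hence
$\{h\}\times W\subseteq\dom A-\dom B$, which proves (iii).

At any element of $\gra(A+B)$, the duality pairing has the form
\[
\|x\|^2+\scal{x}{n}+\scal{x}{x^*}-\|\varphi(x)\|^2,
\]
where $x\in K\setminus K_0$, $n\in N_K(x)$ and $x^*\in\partial f(x)$. This is
nonnegative by \eqref{e:slope}, since $0\in K$ and $\|\varphi(x)\|\leq1$. So the
origin of $X\times X^*$ is monotonically related to $A+B$. However,
$0\notin\dom A$ because $0\in K_0$. This proves (iv).
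\end{proof}

\begin{remark}
By \eqref{e:slope} and \eqref{e:dense}, the operator $B$ of
Example~\ref{ex:main} is not locally inf bounded at $0$. Thus the boundedness
assumed in \cite{VV00} does not follow from the closedness and convexity of the
domain.
\end{remark}

\begin{remark}
Condition (H3) cannot be dropped from Theorem~\ref{t:main} either. By
\cite[Corollary~5]{Bot}, there are a maximal monotone operator $B$ and a closed
half-space $P$ such that $\dom B\cap\inte P\neq\varnothing$ and $N_P+B$ is not
maximal monotone. The pair $(N_P,B)$ satisfies (H1), and it satisfies (H2) by
Fact~\ref{f:D} and Proposition~\ref{p:rel}(ii). The same pair refutes the
statement announced in \cite{VV15} that convexity of one domain and a
qualification of Attouch--Br\'ezis type suffice for arbitrary maximal monotone
operators. On the other hand, (H3) is not necessary for an individual pair, as
Fact~\ref{f:D} shows.
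\end{remark}

\end{document}
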